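# A Short Proof of the Error Bound for Reweighted ℓ₂/ℓ₁ Recovery of Block Sparse Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zeinalkhani and Banihashemi bounded the error of weighted and truncated ℓ₂/ℓ₁ minimization for approximately block sparse signals. Their theorem assumes noiseless measurements, a truncated null space property, and fixed weights computed from the true signal. Here, we give a short, self-contained proof under the same assumptions. It consists of a single application of the null space property and a single chain of three inequalities, with no case distinction. The resulting constant is never larger than the original one, and is smaller whenever the penalized part of the signal is not ideally block sparse. We also show that this constant is asymptotically optimal as the norm of the largest tail block tends to zero with the other parameters fixed.**

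***Index Terms*—Block sparsity, compressed sensing, null space property, reweighted ℓ₂/ℓ₁ minimization, truncated ℓ₂/ℓ₁ minimization.**

## I. Introduction

A block sparse signal can often be recovered from few linear measurements by minimizing the sum of the ℓ₂-norms of its blocks [1]. In [2], Zeinalkhani and Banihashemi combined this program with two devices from ℓ₁ minimization: reweighting [3], and the removal of detected components from the objective function [4]. Their main theoretical result, [2, Theorem 4], bounds the noiseless recovery error for a fixed set of penalized blocks and for weights computed from the true signal.

The bound belongs to a line of work based on the null space property [5]. For standard ℓ₁ minimization, a short proof of stability is given in [6, Lemmas 4.2 and 4.3], and the block version appears in [7]. In [4, Theorem 3.3], Wang and Yin treated truncated minimization without weights. They split the indices into three sets and distinguished two cases according to the number of unpenalized indices. The same case distinction recurs in [2] and, for noisy measurements, in [8, Theorem 2.4]. In [9, Lemma 3.4], Needell handled weights, under a restricted isometry condition, through a weighted form of the cone inequality of [10]. The shortest earlier route to [2, Theorem 4] that we know of is to join the arguments of [9] and [4]. The proof in [2] is a longer form of that route.

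Here, we remove both the weighted cone inequality and the case distinction. First, we treat the large blocks and the unpenalized blocks as one set. One application of the null space property then controls the whole error by the error on the remaining blocks, which we call the *tail*. Second, we estimate the weighted tail of the minimizer itself, so that no weighted norm of the error has to be analyzed. Both changes also lower the constant.

The elementary steps have precedents. Comparing a sum with its largest terms is the second case in the proof of [4, Theorem 3.3]. Bounding the tail of the error by the tails of the two signals is the first step of [6, Lemma 4.2] and [4, Lemma 3.2], both without weights. Replacing weights by their extreme values is done in [9] and [2]. Our contribution is a shorter arrangement of these steps and the constant it yields. No earlier result is used in our proofs.

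The paper has five further sections. Section II fixes the notation, and Section III recalls the theorem of [2]. Section IV contains the proof. Section V, which is not needed for the proof, examines the tightness of the constant. Section VI concludes.

## II. Basic Notations and Definitions

Vectors in $\mathbb{C}^N$ are divided into $L$ blocks with fixed boundaries and possibly different lengths. The $i$th blocks of $\mathbf{x}$, $\bar{\mathbf{x}}$, $\hat{\mathbf{x}}$ and $\boldsymbol{\eta}$ are written $\mathbf{u}_i$, $\bar{\mathbf{u}}_i$, $\hat{\mathbf{u}}_i$ and $\boldsymbol{\eta}_i$. The null space of the $M\times N$ sensing matrix $\mathbf{A}$ is $\mathcal{N}(\mathbf{A})$. Complements of index sets are taken in $\{1,\ldots,L\}$.

For $\Gamma\subseteq\{1,\ldots,L\}$, let $\pi(1),\ldots,\pi(|\Gamma|)$ list the elements of $\Gamma$ in non-increasing order of $\|\bar{\mathbf{u}}_i\|_2$, with ties broken arbitrarily.

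*Definition 1:* Let $1\le P<|\Gamma|$. The sub-vector $\bar{\mathbf{x}}_\Gamma$ is *approximately $P$-block sparse with parameter* $\delta_\Gamma$ if $\sum_{j=P+1}^{|\Gamma|}\|\bar{\mathbf{u}}_{\pi(j)}\|_2\le\delta_\Gamma$.

*Definition 2 ([2], [4]):* The matrix $\mathbf{A}$ has the *truncated null space property* with parameters $(|\Gamma|,P,\bar\gamma)$ if

$$\sum_{i\in R}\|\boldsymbol{\eta}_i\|_2<\bar\gamma\sum_{i\in\Upsilon\setminus R}\|\boldsymbol{\eta}_i\|_2 \tag{1}$$

for all $\boldsymbol{\eta}\in\mathcal{N}(\mathbf{A})\setminus\{\mathbf{0}\}$ and all $R\subset\Upsilon\subseteq\{1,\ldots,L\}$ with $|R|=P$ and $|\Upsilon|=|\Gamma|$.

## III. Weighted ℓ₂/ℓ₁ Minimization Background

Let $\bar{\mathbf{x}}\in\mathbb{C}^N$ be any signal, and let $\mathbf{y}=\mathbf{A}\bar{\mathbf{x}}$. The program studied in [2] is

$$\min_{\mathbf{x}}\ \sum_{i\in\Gamma}\omega_i\|\mathbf{u}_i\|_2\quad\text{s.t. }\mathbf{A}\mathbf{x}=\mathbf{y}, \tag{2}$$

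with the weights

$$\omega_i=\frac{1}{\rho+\|\bar{\mathbf{u}}_i\|_2},\qquad i\in\Gamma, \tag{3}$$

where $\rho>0$. Its error bound is as follows.

*Theorem 1:* [2, Theorem 4] Let $\bar{\mathbf{x}}_\Gamma$ be approximately $P$-block sparse with parameter $\delta_\Gamma$. Let $\mathbf{A}$ have the truncated null space property with parameters $(|\Gamma|,P,\bar\gamma)$, where $0<\bar\gamma<1$. Put

$$\mu=\|\bar{\mathbf{u}}_{\pi(P)}\|_2,\qquad \kappa=\|\bar{\mathbf{u}}_{\pi(P+1)}\|_2,\qquad \Omega=\bar\gamma\,\frac{\rho+\kappa}{\rho+\mu}.$$

Then every minimizer $\hat{\mathbf{x}}$ of (2) with the weights (3) satisfies $\sum_{i=1}^L\|\hat{\mathbf{u}}_i-\bar{\mathbf{u}}_i\|_2\le 2C\delta_\Gamma$, where

$$C=\frac{\rho+\kappa}{\rho(1-\Omega)}\left(1+\bar\gamma+\bar\gamma\max\Big\{1,\frac{|\Gamma^c|}{P}\Big\}\right). \tag{4}$$

The restriction $1\le P<|\Gamma|$ in Definition 1 is implicit in [2], since $\mu$ and $\kappa$ must be defined. Note also that $\kappa\le\mu$, so $\Omega\le\bar\gamma<1$.

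## IV. Recovery Guarantees for Weighted ℓ₂/ℓ₁ Minimization

In this section, we first record the exact recovery result of [2]. We then prove Theorem 1 with an improved constant and discuss other weights.

### A. Exact Recovery of Ideally Block Sparse Signals: Noiseless Scenario

The following is [2, Theorem 3]. Its proof is the usual null space argument, included only for completeness.

*Theorem 2:* Suppose that $\bar{\mathbf{x}}_\Gamma$ has at most $P$ non-zero blocks. Suppose also that, for some $0<\bar\gamma<1$, Inequality (1) holds with $\Upsilon=\Gamma$ for all $R\subseteq\Gamma$ with $|R|\le P$ and all $\boldsymbol{\eta}\in\mathcal{N}(\mathbf{A})\setminus\{\mathbf{0}\}$. Then $\bar{\mathbf{x}}$ is the unique minimizer of (2) with the weights (3).

*Proof:* Let $R$ index the non-zero blocks of $\bar{\mathbf{x}}_\Gamma$. Then $\rho\omega_i\le1$ on $R$ and $\rho\omega_i=1$ on $\Gamma\setminus R$. Hence, for every non-zero $\boldsymbol{\eta}\in\mathcal{N}(\mathbf{A})$,

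$$\rho\sum_{i\in\Gamma}\omega_i\big(\|\bar{\mathbf{u}}_i+\boldsymbol{\eta}_i\|_2-\|\bar{\mathbf{u}}_i\|_2\big)\ge\sum_{i\in\Gamma\setminus R}\|\boldsymbol{\eta}_i\|_2-\sum_{i\in R}\|\boldsymbol{\eta}_i\|_2>0.$$

■

### B. Error Bound for Approximately Block Sparse Signals: Noiseless Scenario

*Theorem 3:* Under the assumptions of Theorem 1, every minimizer $\hat{\mathbf{x}}$ of (2) with the weights (3) satisfies $\sum_{i=1}^L\|\hat{\mathbf{u}}_i-\bar{\mathbf{u}}_i\|_2\le 2C_*\delta_\Gamma$, where

$$C_*=\frac{\rho+\kappa/2}{\rho(1-\Omega)}\left(1+\bar\gamma+\bar\gamma\,\frac{|\Gamma^c|}{P}\right). \tag{5}$$

Since $C_*\le C$, Theorem 1 follows.

*Proof:* Let $S=\{\pi(1),\ldots,\pi(P)\}$ and $T=\Gamma\setminus S$. Write $h_i=\|\hat{\mathbf{u}}_i-\bar{\mathbf{u}}_i\|_2$ and $t=\sum_{i\in T}h_i$.

*Reduction to the tail:* The set $T^c=S\cup\Gamma^c$ has $P+|\Gamma^c|$ elements. Let $R\subseteq T^c$ index the $P$ largest $h_i$ in it. Applying (1) to $\hat{\mathbf{x}}-\bar{\mathbf{x}}$ with $\Upsilon=R\cup T$ gives $\sum_{i\in R}h_i\le\bar\gamma t$, which is trivially true if $\hat{\mathbf{x}}=\bar{\mathbf{x}}$. The mean of $h_i$ over $S$, or over $T^c$, is at most its mean over $R$. Therefore,

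$$\sum_{i\in S}h_i\le\bar\gamma t,\qquad\sum_{i=1}^Lh_i\le t+\frac{P+|\Gamma^c|}{P}\,\bar\gamma t. \tag{6}$$

*Upper bound on the tail:* We have

$$\begin{aligned}
\frac{t-\delta_\Gamma}{\rho+\kappa}
&\overset{(a)}{\le}\sum_{i\in T}\omega_i\|\hat{\mathbf{u}}_i\|_2\\
&\overset{(b)}{\le}\sum_{i\in T}\omega_i\|\bar{\mathbf{u}}_i\|_2+\sum_{i\in S}\omega_i\big(\|\bar{\mathbf{u}}_i\|_2-\|\hat{\mathbf{u}}_i\|_2\big)\\
&\overset{(c)}{\le}\frac{\delta_\Gamma}{\rho}+\frac{\bar\gamma t}{\rho+\mu}.
\end{aligned} \tag{7}$$

Inequality (7a) holds because $t-\delta_\Gamma\le\sum_{i\in T}\|\hat{\mathbf{u}}_i\|_2$ by the triangle inequality, and $\omega_i\ge1/(\rho+\kappa)$ on $T$. Inequality (7b) is the minimality of $\hat{\mathbf{x}}$. Inequality (7c) uses $\omega_i\le1/\rho$ on $T$, the bound $\omega_i(\|\bar{\mathbf{u}}_i\|_2-\|\hat{\mathbf{u}}_i\|_2)\le h_i/(\rho+\mu)$ on $S$, and (6).

Multiplying (7) by $\rho+\kappa$ gives $(1-\Omega)t\le(2+\kappa/\rho)\delta_\Gamma$. Substituting this into (6) proves the theorem. ■

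The inequality $C_*\le C$ is strict whenever $\kappa>0$ or $|\Gamma^c|<P$.

### C. Other Weights and Two Special Cases

The proof uses only three bounds on the weights. Keep the other assumptions of Theorem 1, and replace (3) by any positive weights such that $\omega_i\le p$ on $S$ and $q\le\omega_i\le r$ on $T$, where $\bar\gamma p<q$. Then (6) is unchanged, and (7) reads $q(t-\delta_\Gamma)\le r\delta_\Gamma+p\bar\gamma t$. Thus

$$\sum_{i=1}^L\|\hat{\mathbf{u}}_i-\bar{\mathbf{u}}_i\|_2\le\frac{q+r}{q-\bar\gamma p}\left(1+\bar\gamma+\bar\gamma\,\frac{|\Gamma^c|}{P}\right)\delta_\Gamma. \tag{8}$$

We now consider the two special cases singled out in [2]. As there, the bounds concern one solution of (2), and not the convergence of the iterations.

*1) Weights without truncation (IR⁽¹⁾-ℓ₂/ℓ₁):* For $\Gamma=\{1,\ldots,L\}$ and the weights (3), Theorem 3 gives

$$C_*=\frac{(1+\bar\gamma)(\rho+\kappa/2)}{\rho(1-\Omega)}.$$

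This implies [2, Eq. (41)], which has $\kappa$ in place of $\kappa/2$. In [2], that bound has to be extracted from an intermediate step of the proof, because the maximum in (4) does not vanish when $\Gamma^c$ is empty.

*2) Truncation without weights (IR⁽²⁾-ℓ₂/ℓ₁):* For $p=q=r=1$, the right-hand side of (8) is

$$2\,\frac{1+\bar\gamma+\bar\gamma|\Gamma^c|/P}{1-\bar\gamma}\,\delta_\Gamma.$$

This is the bound of [2, Eq. (42)] and [4, Theorem 3.3] with $|\Gamma^c|/P$ in place of $\max\{1,|\Gamma^c|/P\}$.

## V. Tightness of the Constant

In this section, we show that $C_*$ is asymptotically optimal for arbitrary signals $\bar{\mathbf{x}}$ satisfying the assumptions of Theorem 3. Fix integers $P\ge1$ and $d\ge0$, and real numbers $0<\bar\gamma<1$, $\rho>0$ and $0<\kappa\le\mu$. Put

$$m=\Big\lceil\frac{P}{\bar\gamma}\Big\rceil,\qquad t_0=\frac{P\mu}{\bar\gamma},\qquad V_0=\frac{\rho(1-\Omega)}{2\rho+\kappa}\,t_0.$$

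*Theorem 4:* Suppose that Theorem 3 holds with $C'$ in place of $C_*$ for all instances, of any dimension, that have these parameters and $|\Gamma^c|=d$. Then

$$C'\ge\frac{C_*}{1+m\kappa/V_0}. \tag{9}$$

The denominator tends to 1 as $\kappa\to0$, and also as $\mu\to\infty$, with the other parameters fixed.

*Proof:* Let $U=t_0-V_0$, so that $0<U/m\le\mu$. Take any $V>V_0$ and an integer $n\ge V/\kappa$. Using blocks of length one, define $\bar{\mathbf{x}}$ and $\boldsymbol{\eta}$ as follows, with $T=T_1\cup T_2$, $|S|=P$ and $\Gamma=S\cup T$.

| Index set | Size | Entry of $\bar{\mathbf{x}}$ | Entry of $\boldsymbol{\eta}$ |
|---|---|---|---|
| $S\cup\Gamma^c$ | $P+d$ | $\mu$ | $-\mu$ |
| $T_1$ | $m$ | $\kappa$ | $U/m$ |
| $T_2$ | $n$ | $V/n$ | $-V/n$ |

Choose $\mathbf{A}$ with null space spanned by $\boldsymbol{\eta}$. The moduli of any $P$ entries of $\boldsymbol{\eta}$ sum to at most $P\mu=\bar\gamma t_0$. Those of any $|T|$ entries sum to at least $U+V>t_0$. So (1) holds, and we may take $\delta_\Gamma=V+m\kappa$.

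Let $f(\lambda)$ be the objective function of (2) at $\bar{\mathbf{x}}+\lambda\boldsymbol{\eta}$. Since $f(\lambda)\ge f(\operatorname{Re}\lambda)$, it suffices to consider real $\lambda$. The function $f$ is convex, increasing on $[1,\infty)$, and affine on $[0,1]$ with slope

$$-\frac{P\mu}{\rho+\mu}+\frac{U}{\rho+\kappa}-\frac{V}{\rho+V/n}=\frac{V_0}{\rho}-\frac{V}{\rho+V/n}.$$

The slope is negative for large $n$. For such $n$, the vector $\hat{\mathbf{x}}=\bar{\mathbf{x}}+\boldsymbol{\eta}$ is a minimizer, and its error is

$$(P+d)\mu+U+V>\Big(1+\bar\gamma+\bar\gamma\,\frac dP\Big)t_0=2C_*V_0.$$

Hence $C'(V+m\kappa)\ge C_*V_0$, and letting $V$ decrease to $V_0$ gives (9). The two limits follow from $V_0\ge P\mu\rho(1-\bar\gamma)/\big(\bar\gamma(2\rho+\kappa)\big)$. ■

## VI. Conclusion

We proved the noiseless error bound of [2] under its original assumptions from the two estimates (6) and (7). Grouping the large blocks with the unpenalized blocks removed the case distinction. Estimating the tail of the minimizer removed the weighted cone inequality. The same two changes replaced $\max\{1,|\Gamma^c|/P\}$ by $|\Gamma^c|/P$ and $\rho+\kappa$ by $\rho+\kappa/2$ in the numerator of the constant, which is then asymptotically optimal in the two limits of Theorem 4.

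## References

[1] M. Stojnic, F. Parvaresh, and B. Hassibi, "On the reconstruction of block-sparse signals with an optimal number of measurements," *IEEE Trans. Signal Process.*, vol. 57, no. 8, pp. 3075–3085, 2009.

[2] Z. Zeinalkhani and A. H. Banihashemi, "Iterative reweighted ℓ₂/ℓ₁ recovery algorithms for compressed sensing of block sparse signals," *IEEE Trans. Signal Process.*, vol. 63, 2015, doi: 10.1109/TSP.2015.2441032.

[3] E. J. Candès, M. B. Wakin, and S. P. Boyd, "Enhancing sparsity by reweighted ℓ₁ minimization," *J. Fourier Anal. Appl.*, vol. 14, no. 5, pp. 877–905, 2008.

[4] Y. Wang and W. Yin, "Sparse signal reconstruction via iterative support detection," *SIAM J. Imaging Sci.*, vol. 3, no. 3, pp. 462–491, 2010, arXiv:0909.4359.

[5] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best k-term approximation," *J. Amer. Math. Soc.*, vol. 22, no. 1, pp. 211–231, 2009.

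[6] I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk, "Iteratively reweighted least squares minimization for sparse recovery," *Comm. Pure Appl. Math.*, vol. 63, no. 1, pp. 1–38, 2010, arXiv:0807.0575.

[7] M. Stojnic, "ℓ₂/ℓ₁-optimization and its strong thresholds in approximately block-sparse compressed sensing," in *Proc. IEEE Int. Symp. Inf. Theory (ISIT)*, 2009, pp. 473–477.

[8] W. Chen and P. Li, "Truncated sparse approximation property and truncated q-norm minimization," 2018, arXiv:1806.10788.

[9] D. Needell, "Noisy signal recovery via iterative reweighted L1-minimization," in *Proc. Asilomar Conf. Signals, Syst., Comput.*, 2009, pp. 113–117, arXiv:0904.3780.

[10] E. J. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, vol. 59, no. 8, pp. 1207–1223, 2006.
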